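# A Depth Hierarchy for Resonant Bidirectional Threshold Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound the number of hidden neurons that a layered bidirectional threshold network needs to represent an $n$-bit permutation *resonantly*. This means that the backward pass through the transposed weights reproduces the forward pass on every layer. Adigun and Kosko built such a network with one hidden layer of $2^n$ neurons. We prove that the worst-case optimum for resonant networks with one hidden layer is exactly $2^n-1$ if $n\ge3$. Three hidden layers need at most $4n2^{n/2}$ neurons. Five need $\Theta(2^{n/2})$ and no depth improves this order. Two hidden layers fall strictly in between. Their worst-case cost with real weights lies between $2^{0.507n}$ and $2^{0.875n+o(n)}$ for large $n$. Yet almost all permutations need only $2^{n/2+o(n)}$ neurons at that depth. So the hardest permutations for two resonant hidden layers are exponentially harder than random ones.**

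***Index Terms*—Bidirectional associative memory, depth hierarchy, function representation, lower bounds, threshold networks.**

## I. Resonant Bidirectional Representation

We study how far the bidirectional representation theorem of Adigun and Kosko [1] can be improved. That theorem uses $2^n$ hidden threshold neurons to compute any permutation $f$ of $\{-1,1\}^n$. The same weights compute $f^{-1}$ in reverse. Its authors asked whether a much smaller network could do this.

Their network does more than their theorem states. The forward pass from $x$ and the backward pass from $f(x)$ produce the *same hidden state*. We call a representation *resonant* if this holds on every layer. Each pair of adjacent layers then sits at a fixed point of a bidirectional associative memory [2]. So the state that stores $(x,f(x))$ survives updates from either side and in any order.

Let $R_L(f)$ be the least total number of hidden neurons in a resonant representation of $f$ with $L$ hidden layers. Let $R_L(n)$ be its maximum over all $n$-bit permutations. Table I lists our bounds.

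**TABLE I. Hidden neurons in resonant representations for large $n$**

| Hidden layers | Permutations | Lower bound | Upper bound |
|---|---|---|---|
| 1 | worst case | $2^n-1$ | $2^n-1$ |
| 2 | worst case | $2^{0.507n}$ | $n^{O(1)}2^{7n/8}$ |
| 2 | almost all | $(1-o(1))2^{n/2}$ | $n^{O(1)}2^{n/2}$ |
| 3 | worst case | $(1-o(1))2^{n/2}$ | $4n2^{n/2}$ |
| 5 | worst case | $(1-o(1))2^{n/2}$ | $O(2^{n/2})$ |

So the bound in [1] improves by exactly one neuron if the network keeps its depth and its resonance. A second hidden layer saves an exponential factor. A third saves another. All further layers together save at most a factor $O(n)$.

The main results concern two hidden layers. Counting networks against all permutations cannot prove the lower bound there because almost all permutations are easy. We build a hard permutation from many random isometries between subcubes. The upper bound needs a halfspace code whose approximate dual code has the same sign pattern.

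The lower bounds in the first two rows require resonance. They do not apply if the two passes may use different hidden states. But they hold even if the two passes use unrelated weights. All our constructions use transposed weights and one threshold per neuron.

These results differ from earlier work on reversible networks. Arora *et al.* [3], [4] showed that transposed random weights approximately recover sparse hidden states. They did not prescribe the input–output map. Square-root size bounds for feedforward threshold circuits go back to Nechiporuk [5] and Lupanov [6]. The decoder of Akutsu and Melkman [7] computes any $n$-bit permutation in one direction with two hidden layers and $O(\sqrt{n2^n})$ neurons. So resonance has an exponential price at that depth. We know of no earlier bound below $2^n$ for resonant representation of all permutations.

Our constructions borrow several ideas. The two-layer weights adapt the dual-basis rule for linear memories [8]. The three-layer network combines clipped Hebbian weights [9], [10] with the edge coloring that routes Clos networks [11]. The five-layer network follows Bennett's compute-and-uncompute scheme [12].

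## II. Exact Cost of One Hidden Layer

This section defines the networks and then finds $R_1(n)$.

Put $Q=\{-1,1\}^n$. A network has layers $0,\dots,L+1$. The two visible layers take values in $Q$. Hidden neurons take values in $\{0,1\}$ as in the proof in [1]. A neuron takes its upper value just when its input exceeds its threshold. The map $\phi_l$ applies the thresholds of layer $l$. The real matrix $\mathbf W_l$ joins layers $l-1$ and $l$.

The network represents $f$ resonantly if each $x\in Q$ has states $\mathbf a^0=x,\mathbf a^1,\dots,\mathbf a^{L+1}=f(x)$ with

$$\mathbf a^l=\phi_l(\mathbf W_l^{\mathrm T}\mathbf a^{l-1}),\qquad \mathbf a^{l-1}=\phi_{l-1}(\mathbf W_l\mathbf a^l)\qquad(1\le l\le L+1).\tag{1}$$

Distinct inputs have distinct states on every layer because $f$ is injective.

A *halfspace* is a set $\{x\in Q:w\cdot x>\theta\}$. Its complement is also a halfspace. The bracket $[\,\cdot\,]$ is 1 for a true statement and 0 for a false one. We use the standard bound [13] that a threshold neuron with $r$ inputs has at most

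$$2\sum_{i=0}^{r}\binom{2^n-1}{i}\le 2^{nr+1}\tag{2}$$

output patterns on $2^n$ given input vectors. So $Q$ has at most $2^{n^2+1}$ halfspaces.

*Theorem 1 (One Hidden Layer):* Suppose that $n\ge3$. Then $R_1(n)=2^n-1$. The permutation $y=f(x)$ with

$$y_n=x_1x_2\cdots x_n,\qquad y_i=x_iy_n\quad(i<n)\tag{3}$$

attains this maximum.

*Proof:* The proof shows that each hidden neuron can single out at most one input of (3). The map is invertible because $x_i=y_iy_n$ for $i<n$ and $x_n=y_1\cdots y_{n-1}(y_n)^n$. So each coordinate on either side is a product of distinct coordinates on the other side.

A hidden neuron fires on a halfspace $A$ of inputs. Resonance implies that $B=f(A)$ is also a halfspace. Let $\alpha_j$ count the cube edges in direction $j$ that leave $A$. Define $\beta_j$ likewise for $B$.

Let $\chi$ be a product of distinct input coordinates that includes $x_j$. Its values cancel along each direction-$j$ edge inside $A$. So

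$$\Big|\sum_{x\in A}\chi(x)\Big|\le\alpha_j.\tag{4}$$

Equality holds just when $\chi$ is constant on the inner endpoints of the $\alpha_j$ boundary edges. This is so for $\chi=x_j$ because a halfspace is monotone in each coordinate.

The same facts hold for $B$. So $\beta_i=|\sum_{x\in A}y_i(x)|\le\alpha_j$ if the product for $y_i$ includes $x_j$. Likewise $\alpha_i\le\beta_j$ if the product for $x_i$ includes $y_j$. Distinct indices $i,j<n$ thus give

$$\alpha_n\le\beta_i\le\alpha_j\le\beta_n\le\alpha_n.\tag{5}$$

So all $2n$ counts are equal.

Every product $y_i$ includes $x_n$ and so gives equality in (4) with $j=n$. Then $f$ is constant on the inner endpoints of the direction-$n$ boundary edges. So $\alpha_n\le1$ and at most $n$ edges leave $A$.

The edge-isoperimetric inequality [14] states that at least $s(n-\log_2s)$ edges leave any set of $s$ vertices. This concave function exceeds $n$ for $2\le s\le2^{n-1}$. So $A$ or its complement has at most one point. A layer with fewer than $2^n-1$ such neurons gives two inputs the same state. This proves the lower bound.

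The upper bound trims the network in [1]. Take any permutation $f$ and fix $z_0\in Q$. Give each $z\ne z_0$ a hidden neuron with weight vectors $z$ and $f(z)$ and threshold $n-1$. It fires only for the pair $(z,f(z))$. Give the visible layers the threshold vectors $-z_0/2$ and $-f(z_0)/2$. They produce the omitted pair when no hidden neuron fires. ■

## III. Two Hidden Layers

We first prove the lower bound and then the upper bounds. Throughout this section $n$ is sufficiently large.

### A. Random Patches

Put $m=\lfloor2^{0.507n}\rfloor$ and $d=\lfloor0.49n\rfloor$. Call a halfspace *small* if it has at most $3n^2m$ points.

A random embedding $\xi:\{-1,1\}^d\to Q$ uses a uniform point $c\in Q$ and an independent uniform list $i_1,\dots,i_d$ of distinct coordinates. It forms $\xi(u)$ by multiplying coordinate $i_k$ of $c$ by $u_k$ for each $k$.

A *patch* is a pair $(\xi,\eta)$ of independent random embeddings. It *links* the pair $(A,B)$ if $\xi(u)\in A$ and $\eta(u)\in B$ for some $u$. The next lemma beats the union bound over $u$ by an exponential factor.

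*Lemma 1 (Links Are Rare):* A random patch links a given pair of small halfspaces with probability at most $2^{d-1.015n}$.

*Proof:* The proof replaces each halfspace with a product distribution. Write $A=\{x:w\cdot x>\theta\}$. A small perturbation lets us assume that no $w_i$ is zero. The entropy of the product distribution $\mu(x)\propto e^{t\,w\cdot x}$ falls continuously from $n$ bits to $0$ as $t$ grows from $0$. Choose $t>0$ so that it equals $0.508n$.

The variable $-\log_2\mu(x)$ is under $\mu$ a sum of $n$ independent terms with uniformly bounded variances. Chebyshev's inequality gives probability at least $1/2$ to the points where it lies within $n^{2/3}$ of $0.508n$. There are thus at least $2^{0.508n-n^{2/3}-1}>|A|$ such points. One of them lies outside $A$. Every point of $A$ is more probable than that point. So

$$\mu(x)\ge2^{-0.508n-n^{2/3}}\qquad(x\in A).\tag{6}$$

Choose $\nu$ for $B$ in the same way. Markov's inequality gives

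$$\Pr(\text{link})\le2^{1.016n+2n^{2/3}}\;\mathbb E\max_u\mu(\xi(u))\,\nu(\eta(u)).\tag{7}$$

Let $p_i\le1/2$ be the probability of the less likely value of coordinate $i$ under $\mu$. Define $q_j$ likewise for $\nu$. Condition on the two coordinate lists $(i_k)$ and $(j_k)$. Then the maximum in (7) splits into independent factors.

Each of the $2(n-d)$ unlisted coordinates gives a factor with mean $1/2$. A listed pair with parameters $p,q$ gives either $(1-p)(1-q)$ or $\max\{p(1-q),(1-p)q\}$ with equal probability. Its mean is $(1-\min(p,q))/2$. So the expectation in (7) equals

$$2^{d-2n}\;\mathbb E\prod_{k=1}^d\big(1-\min(p_{i_k},q_{j_k})\big).\tag{8}$$

A sample $V_1,\dots,V_d$ drawn without replacement is negatively associated [15]. So $\mathbb E\prod_kF_k(V_k)\le\prod_k\mathbb EF_k(V_k)$ for nonnegative nonincreasing functions $F_k$. Apply this to the first list with the second fixed. Then apply it to the second list. This bounds (8) by $2^{d-2n}(1-\bar p)^d$ where

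$$\bar p=n^{-2}\sum_{i,j}\min(p_i,q_j).$$

The binary entropy $H$ obeys $H(\min(p,q))\ge H(p)H(q)$ on $[0,1/2]^2$. Its concavity then gives $H(\bar p)\ge0.508^2>0.258$. But $H(0.043)<0.256$. So $\bar p>0.043$.

The lemma follows from (7) because $0.49\log_2(1/0.957)>0.03105$ and $1.016-2-0.03105<-1.015$. ■

### B. A Permutation That Is Harder Than Random

*Theorem 2 (Lower Bound for Two Hidden Layers):* $R_2(n)>2^{0.507n}$ for all sufficiently large $n$.

*Proof:* The proof glues patches into a permutation $g$ and then multiplies $g$ by random signs. The signs force every neuron to use a small halfspace. Some patch then involves too few weights to store its own signs.

*Step 1: Choose the patches.* Draw $G=2^{n-d-6}$ independent patches. Let $\mathcal A$ and $\mathcal B$ each be a family of at most $m$ small halfspaces. Call a patch *crowded* if it links more than $X=2^d/n^3$ pairs in $\mathcal A\times\mathcal B$.

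Lemma 1 and Markov's inequality bound the probability of crowding by $n^32^{-0.001n}\le1/16$. So at least half the patches are crowded with probability at most $2^G16^{-G/2}=2^{-G}$. There are at most $2^{2m(n^2+2)}$ pairs of families and $G\ge2^{0.51n-6}$. So with probability $1-o(1)$ every pair of families has fewer than $G/2$ crowded patches.

Call $u$ *clean* for a patch $(\xi,\eta)$ if no other patch has $\pm\xi(u)$ in its first image or $\pm\eta(u)$ in its second image. A given $u$ fails to be clean with probability at most $4G2^{d-n}=1/16$. Call a patch *clean* if at least half its points are clean. Two uses of Markov's inequality show that more than half the patches are clean with probability at least $3/4$.

Fix patches with both properties. Then every pair of families has a clean patch that is not crowded.

Define $g(\pm\xi(u))=\pm\eta(u)$ for every patch and each of its clean points. No embedding has an antipodal pair in its image because $d<n$. So this partial map is well defined and injective. Match the remaining antipodal pairs to extend it to a permutation with $g(-x)=-g(x)$.

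*Step 2: Add the signs.* Draw an independent uniform sign $\epsilon(x)=\epsilon(-x)$ for each antipodal pair. Then

$$f(x)=\epsilon(x)g(x)\tag{9}$$

is a permutation. Its inverse is $f^{-1}(y)=\epsilon(g^{-1}(y))g^{-1}(y)$.

Call a halfspace *minor* if it contains no antipodal pair. The halfspace $\{w\cdot x>\theta\}$ is minor if $\theta\ge0$. Its complement is minor otherwise. Suppose that $B$ is minor. Then the signs on $g^{-1}(B)$ are independent and

$$\epsilon(x)=1\iff f(x)\in B\qquad(x\in g^{-1}(B)).\tag{10}$$

Suppose now that $f$ has a resonant network with at most $m$ neurons in each of two hidden layers. Each first-layer neuron fires on a halfspace of inputs. Each second-layer neuron fires on a halfspace of outputs on the backward pass. Take complements where needed to get families $\mathcal A$ and $\mathcal B$ of minor halfspaces.

Resonance implies that each $[f(x)\in B]$ with $B\in\mathcal B$ is a threshold function of the bits $[x\in A]$ with $A\in\mathcal A$. The symmetric statement holds for $f^{-1}$. We show that such families exist with probability $o(1)$.

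*Step 3: The halfspaces are small.* Suppose that some $B\in\mathcal B$ is not small. Then $B$ and $\mathcal A$ and one threshold function specify more than $3n^2m$ independent signs through (10). Bound (2) allows at most

$$2^{(m+1)(n^2+2)+nm+1}\le2^{2n^2m}$$

such specifications. So the probability that any of them is correct is at most $2^{-n^2m}$. The same argument applies to $\mathcal A$ through $f^{-1}$. So with probability $1-o(1)$ every such network uses only small halfspaces.

*Step 4: One patch has too few links.* Step 1 gives a clean uncrowded patch for any such network. Let $Z$ be the set of inputs $\xi(u)$ at its clean points. Then $Z$ carries at least $2^{d-1}$ independent signs. We describe those signs with far fewer bits.

First list the linked pairs. This takes at most $(2n^2+3)X$ bits. Then take the threshold function of each listed $B$ and delete the inputs $A$ that the patch does not link to $B$. Bound (2) describes all these reduced functions with at most $(n+1)X$ bits.

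Suppose that $x\in Z$ and $g(x)\in B$. Then the patch links $B$ to every $A\in\mathcal A$ that contains $x$. So the deleted inputs vanish at $x$. The reduced function and (10) thus determine $\epsilon(x)$ if $B$ is on the list.

Both hidden codes are injective. So at most one $x$ lies in no member of $\mathcal A$. At most one $x$ has $g(x)$ in no member of $\mathcal B$. Every other $x\in Z$ has $g(x)$ in a listed $B$. Record the exceptions and their signs with $O(n)$ bits.

The whole description has at most $3n^2X=3\cdot2^d/n$ bits. The probability that any clean patch has such a description is at most

$$G\cdot2^{\,3\cdot2^d/n+1-2^{d-1}}=o(1).$$

So almost every choice of signs in (9) forces more than $m$ neurons in one of the two layers. ■

### C. A Dual Code With Correct Signs

We next build the code for the upper bounds. Each coefficient vector below does two jobs. It detects its own point in one direction. It writes the code of that point in the other direction.

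*Lemma 2 (Sign-Correct Dual Code):* Suppose that $2^{-n}\le\delta\le1$. Then there are a constant $\kappa>0$, a list of $k=O(n^8/\delta^2)$ halfspaces $E_1,\dots,E_k$ that cover $Q$, and real coefficients $\lambda_j(z)$ with $|\lambda_j(z)|\le9n^7$ such that

$$\lambda_j(z)\ge\tfrac12\ \text{ if }z\in E_j,\qquad\lambda_j(z)\le-\tfrac12\ \text{ if }z\notin E_j,\tag{11}$$

$$\Big|\frac1\kappa\sum_j\lambda_j(z)[x\in E_j]-[x=z]\Big|\le\delta\qquad(x,z\in Q).\tag{12}$$

The list may contain repetitions and $\kappa$ may depend on $n$ and $\delta$.

*Proof:* The proof samples stacks of parallel halfspaces. Let the integers $w_1,\dots,w_n$ be independent. Let each be half the sum of $2n^{10}$ independent uniform signs. Each has characteristic function

$$\cos^{2n^{10}}(\omega/2)\le e^{-n^{10}\omega^2/4}\qquad(|\omega|\le\pi).\tag{13}$$

Condition on $\max_i|w_i|\le n^6$. Hoeffding's inequality shows that this removes probability at most $2ne^{-n^2}$.

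Put $T=n^7$. The *level* $a(x)=T+(w\cdot x+\|w\|_1)/2$ is an integer in $[T,2T]$. The stack consists of the halfspaces $\{a(x)\ge t\}$ for $t=T,\dots,2T$. The first of these is $Q$.

Put $\omega_0=2n^{-4}$. Define $\sigma$ and $\rho$ on the integers by

$$\sigma(u)=\frac1\pi\int_{\omega_0}^{\pi}\cos(\omega u)\,d\omega=[u=0]-\rho(u).\tag{14}$$

So $\rho$ is the same integral over $[0,\omega_0]$. It obeys $|\rho(u)|\le n^{-4}$ and $|\rho(u)-\rho(u-1)|\le n^{-8}$. Define for levels $a$ and $b$

$$K(a,b)=(a+b)\operatorname{sgn}(a-b)+4T\sigma(a-b)\tag{15}$$

with $\operatorname{sgn}0=0$. Set $K(a,T-1)=0$ and $\lambda_t(z)=K(a(z),t)-K(a(z),t-1)$. The sum over the stack telescopes:

$$\sum_t\lambda_t(z)[a(x)\ge t]=K(a(z),a(x)).\tag{16}$$

We check the signs first without $\rho$. Then $K(a,b)$ equals $a+b$ for $T\le b<a$. It equals $4T$ at $b=a$ and $-(a+b)$ for $b>a$. Its first increment is at least $2T$. Its later increments are at least $1$ for $t\le a$ and at most $-1$ for $t>a$. None exceeds $8T$ in size. The term $\rho$ changes the first increment by at most $4n^3$ and the others by at most $4/n$. This proves (11) and the bound $9n^7$.

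Suppose next that $x\ne z$. Negating the $w_i$ where $x_i\ne z_i$ preserves the law of $w$ and swaps the two levels. So the antisymmetric first term of (15) has mean zero.

The difference $a(z)-a(x)$ is a nonempty signed sum of the $w_i$. So (13) puts the mean of $\sigma(a(z)-a(x))$ in $[0,e^{-n^2}]$ before conditioning. Conditioning changes it by $O(ne^{-n^2})$.

Divide (16) by $4T\sigma(0)$. The result is exactly $1$ if $x=z$. It has mean $O(ne^{-n^2})$ otherwise. Its size never exceeds $3$. Average $k_0=O(n/\delta^2)$ independent stacks. Hoeffding's inequality and a union bound over the $4^n$ pairs give (12) with positive probability. Here $\kappa=4T\sigma(0)k_0$. ■

### D. Upper Bounds

*Theorem 3 (Upper Bounds for Two Hidden Layers):* $R_2(n)=O(n^{22}2^{7n/8})$. A uniformly random permutation has $R_2(f)=O(n^{24}2^{n/2})$ with probability $1-o(1)$.

*Proof:* The proof puts a copy of the code on each of many subcubes. Each pair of subcubes stores only a few points.

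Split the coordinates into $r\in\{2,4\}$ blocks whose sizes differ by at most one. A *line* is a subcube in which one block varies and the others stay fixed. Each point lies on $r$ lines. There are $O(2^{n-n/r})$ lines.

Suppose that each ordered pair of lines has a set $C(P,P')\subseteq P\cap f^{-1}(P')$ of at most $s\le2^{n/2}$ points. Suppose also that

$$\bigcup_{P'}C(P,P')=P,\qquad\bigcup_PC(P,P')=f^{-1}(P').\tag{17}$$

We first show that then

$$R_2(f)=O\big(n^{22}s^22^{n-n/r}\big).\tag{18}$$

Apply Lemma 2 with $\delta=1/(150n^7s)$. The first-layer neuron $(P,i)$ should fire just when $x\in P\cap E_i$. The second-layer neuron $(P',j)$ should fire just when $f(x)\in P'\cap E_j$. Give all hidden neurons the threshold $1/4$. Join these two neurons with the weight

$$\frac1\kappa\sum_{z\in C(P,P')}\lambda_i(z)\,\lambda_j(f(z)).\tag{19}$$

The forward input to $(P',j)$ is then

$$\sum_{P\ni x}\ \sum_{z\in C(P,P')}\lambda_j(f(z))\,\frac1\kappa\sum_i\lambda_i(z)[x\in E_i]=N\lambda_j(f(x))+e.\tag{20}$$

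Here $N$ counts the lines $P$ with $x\in C(P,P')$. Bound (12) gives $|e|\le4s\cdot9n^7\delta<1/4$. Condition (17) gives $N\ge1$ just when $f(x)\in P'$. So (11) makes the neuron fire just when it should. The backward pass is correct by the symmetry of (17) and (19).

We still need the outer weights. Let $c_P\in\{-1,0,1\}^n$ be the center of $P$ and let $q$ count its fixed coordinates. Write $E_i=\{w\cdot x>\theta\}$. Give neuron $(P,i)$ the weight vector

$$\frac{c_P+\gamma w}{4(q+\gamma\theta)}.\tag{21}$$

The product $c_P\cdot x$ equals $q$ on $P$ and is at most $q-2$ elsewhere. So the neuron fires exactly on $P\cap E_i$ if $\gamma>0$ is small.

The vector (21) tends to a positive multiple of $c_P$ as $\gamma\to0$. Each line through $x$ has an active neuron. Each coordinate is fixed on one of those lines. So the backward input to the visible layer has the signs of $x$ for small $\gamma$. Zero thresholds recover $x$. The output side is the same. This proves (18).

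Take $r=2$ and $C(P,P')=P\cap f^{-1}(P')$ for a random permutation. Such a set has at least $n$ points with probability at most $(|P||P'|2^{-n})^n/n!\le2^n/n!$. There are $O(2^n)$ pairs of lines. So $s=n$ works with probability $1-o(1)$.

Take $r=4$ for an arbitrary permutation. The Loomis–Whitney inequality [16] states that $|S|^3\le N_1N_2N_3N_4$ if $N_i$ counts the lines in direction $i$ that meet $S$. So some line meets a nonempty set $S$ in at least one and at most $|S|^{1/4}$ points.

Start with $S=f^{-1}(P')$. Pick such a line $P$ and move the points of $S\cap P$ into $C(P,P')$. Repeat until $S$ is empty. No line occurs twice. Do this for every $P'$. Then treat every set $f(P)$ in the same way and add the preimages to the sets $C(P,P')$.

This gives (17) with $s\le2\cdot2^{\lceil n/4\rceil/4}=O(2^{n/16})$. The exponent in (18) is then $n/8+3n/4=7n/8$. ■

## IV. Three or More Hidden Layers

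A third hidden layer removes the obstruction of Theorem 2. The middle neurons no longer need to fire on halfspaces.

*Theorem 4 (Three Hidden Layers):* Suppose that $n\ge2$. Then $R_3(n)\le4n2^{n/2}$. Weights in $\{-1,0,1\}$ suffice.

*Proof:* Put $p=\lceil n/2\rceil$ and $q=\lfloor n/2\rfloor$. Write $x=(a,b)$ and $f(x)=(a',b')$ with $p$ bits in the first parts. Draw one edge from $a$ to $a'$ for each $x$. This bipartite multigraph is $2^q$-regular. König's theorem gives it a proper edge coloring $c(x)$ with $2^q$ colors.

Let $v$ range over $\{-1,1\}$. The three hidden layers hold the bits

$$[a=a_0,\ b_i=v],\qquad[c=c_0,\ a_j=v],\qquad[a'=a_0',\ b_i'=v].\tag{22}$$

They use $4q2^p+2p2^q\le4n2^{n/2}$ neurons. Their states have $q$, $p$, and $q$ active neurons.

Neurons with the same $a_0$ or $c_0$ or $a_0'$ form a *group*. Each input activates one group per layer. Distinct inputs give distinct patterns in a shared group. Two groups in adjacent layers share at most one input because the coloring is proper.

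Join two neurons in adjacent hidden layers with weight 1 if some input should fire both. Use weight 0 otherwise. A neuron that should fire for $x$ then connects to every active neuron in an adjacent layer.

Suppose that a neuron should not fire for $x$. Its connections to the active group come from at most one input $z$. This $z$ differs from $x$. So the neuron misses at least one active neuron. The thresholds $p-\frac12$, $q-\frac12$, and $p-\frac12$ thus work between the hidden layers.

Give a first-layer neuron the weights $a_0$ on $a$ and $v$ on $b_i$. Its forward input is $p+1$ for a match and at most $p-1$ otherwise. So its threshold works here too. Each visible neuron receives at least one nonzero backward term and all such terms have the correct sign. Zero thresholds recover $x$. The output side is the same. ■

*Theorem 5 (Optimal Order Over All Depths):* $R_5(n)=O(2^{n/2})$. Almost all permutations have $\min_LR_L(f)\ge(1-o(1))2^{n/2}$.

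*Proof:* The lower bound is the standard count [5], [7]. There are at most $2^J$ ways to arrange at most $J$ hidden neurons in layers. So (2) allows at most $2^{J+(J+n)(n(J+n)+1)}$ forward maps. Compare this with $(2^n)!\ge2^{(n-2)2^n}$.

The upper bound first computes $y=f(x)$ and then erases $x$. View the halves of $x=(a,b)$ and $y=(a',b')$ as binary numerals shifted into $\{1,\dots,S\}$ where $S=2^{\lceil n/2\rceil}$. Let $\tau(x)$ list the bits $[a\ge t]$ and $[b\ge t]$ for $1\le t\le S$. These are threshold functions of $x$.

Any sum of a function of $a$ and a function of $b$ is linear in $\tau(x)$. So the bits of $x$ are threshold functions of $\tau(x)$. So is each *comparator* $[b\ge F(a)]$.

Fix $a$. Choose $j(a,b)\in\{1,\dots,2S\}$ for each $b$ in turn so that the values $j$ are distinct and the values $j+a'$ are distinct. This is possible because each earlier choice excludes at most two values. Then

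$$a'=\sum_{t=1}^{3S}t\,[j+a'=t]-\sum_{t=1}^{2S}t\,[j=t].\tag{23}$$

Each event in (23) holds for at most one $b$ per $a$. So it has the form $b=F(a)$ where $F(a)=0$ if there is no such $b$. Its indicator is a difference of two comparators. Treat $b'$ likewise.

This gives a list $\psi(x)$ of $O(S)$ comparators such that every bit of $\tau(y)$ is a threshold function of $\psi(x)$. Build $\psi'(y)$ in the same way for $f^{-1}$. Use the five hidden states

$$(x,\tau(x)),\quad(\tau(x),\psi(x)),\quad(\tau(x),\tau(y)),\quad(\tau(y),\psi'(y)),\quad(y,\tau(y))\tag{24}$$

with binary copies of $x$ and $y$.

We specify the first three weight matrices. The other three are symmetric. Write every threshold rule with a positive margin. Each pair of adjacent layers shares one block. Join its two copies bit by bit with weight 1.

Every other block except $\tau(y)$ consists of threshold functions of the shared block in the opposite layer. Scale those rules by $\gamma$. Scale the rule for $\tau(y)$ from $\psi(x)$ by $\gamma^2$. Each neuron then receives stray input only at a smaller scale than that of its own rule. So all rules work in both directions for small $\gamma>0$.

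A hidden neuron may now need different thresholds in the two directions. Add one constant neuron to each hidden layer. Let every original hidden neuron absorb the difference in its weight to the constant neuron of one adjacent hidden layer. Sufficiently negative thresholds keep the constant neurons on. The network now obeys (1) and has $O(S)$ neurons. ■

## V. Conclusion

The network of Adigun and Kosko is within one neuron of worst-case optimal among resonant networks of its depth. Deeper resonant networks reduce its size to the order of the square root and no further. The worst-case exponent is $1$ for one hidden layer and $1/2$ for three. It lies strictly between these values for two.

We have not found the exact exponent for two hidden layers. Our bounds leave the interval from $0.507$ to $0.875$. The hard permutation in Theorem 2 is also not explicit. A last open question is whether three or four hidden layers can reach the order $2^{n/2}$.
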